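# Layered Defenses Against Attackers with Few Pivots: Tight Exploitability Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender of $n$ parallel chains of security controls may plan for an attacker who switches chains at most $k$ times, and then face one who switches freely. We determine the worst-case cost of this mistake in the game of Ling et al. (2026), measured in the defender's payoff, the probability that the attack is stopped. Fix $n\ge2$ and $k\ge 0$. Among games whose best defense has payoff at least $v$, the worst loss is a factor $v^{-\gamma+o(1)}$ as $v\to0$, where $\gamma$ is determined by an extremal problem for reordering buffers. This exponent is $n-1$ when $k=0$ and $1/(k+1)$ when $n=2$. As $n\to\infty$ with $k/n\to r>0$, it tends to $1/(U(r)-1)$, where $U$ is the renewal function of the uniform distribution. For fixed $n$, the loss stays bounded if and only if $k=\Omega(\log(1/v))$. The upper bounds allow arbitrary controls. The matching examples use two layers of monotone controls with large lockout thresholds.

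## 1 Introduction

An intruder who is held up at one entry point can try another and come back later. Consider a company whose directory server is reachable through several services, each guarded by its own sequence of controls. Every failed attempt makes the current service look less promising, so a good attacker may circle through the services many times. A threat model that allows only a few changes of route misses this behavior, and a budget allocated under that model may go to the wrong layer.

Ling et al. (2026) model this setting as a zero-sum game in which the defender decides how long an attempt at each control takes. They show that the attacker's best response is a Gittins index policy. Their Theorem 3 shows that non-pivoting and greedy attackers can be arbitrarily suboptimal, and that a defense tuned to the greedy attacker can be arbitrarily exploitable. Both heuristics are crude. A defender might hope to do well by planning against an attacker who plays optimally within a generous allowance, say ten pivots per chain. We therefore ask: *How much can a defender lose by assuming that the attacker pivots at most $k$ times?*

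**Contributions.** We measure the loss as a ratio of defender payoffs, over games with $n\ge2$ chains in which the best defense has payoff at least $v$.

(i) We bound the loss by $2(2/v)^{\gamma_{n,k}}$ for arbitrary controls and any depth. The exponent $\gamma_{n,k}$ comes from a deterministic buffer problem.

(ii) For every fixed $n$ and $k$, we show that this exponent is tight as $v\to0$, already for two layers of monotone controls. Thus no fixed allowance of pivots gives a safe attacker model.

(iii) We evaluate the exponent for $k=0$, for $n=2$, and in the limit $n\to\infty$ with $k/n\to r>0$. With one, two and three pivots per chain, the limits are
$$\frac1{e-1},\qquad \frac1{e^2-e-1},\qquad \frac1{e^3-2e^2+e/2-1}.$$

(iv) For fixed $n$, we show that order $\log(1/v)$ pivots are necessary and sufficient for a bounded loss.

The main text gives the statements and constructions. All proofs are in the appendix.

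## 2 Related Work

Our question connects security games with bandit theory, optimal stopping and sorting.

**Layered security games.** We use the model of Ling et al. (2026) and their decomposition of a Gittins attack into stages with a product distribution (their Section 4.4). Tan, Chin, and Ling (2026) extend the index policy and its algorithms to series-parallel graphs, noting that the negative results on heuristics carry over. Those results do not quantify the loss in terms of a number of pivots.

**Bandits with limited switching.** Switching costs destroy the optimality of index policies (Banks and Sundaram 1994). Guha and Munagala (2013) obtain constant-factor approximations for Bayesian bandits with policies that never revisit an arm. Li and Liu (2021) approximate the optimum of a target-reaching problem with switching costs. Simchi-Levi and Xu (2019) study regret under a switching budget. Here all parameters are known, and we study an opponent who optimizes against the restricted player.

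**Prophet inequalities.** Visiting each chain once is analogous to selecting an offer without recall. For rewards this loses a constant factor (Hill and Kertz 1982; Kertz 1986; Peng and Tang 2026). For costs the loss is unbounded (Livanos and Mehta 2022), and our examples use the same heavy-tail effect. Azar, Biran, and Fiat (2026) allow several selections.

The closest quantitative result is by Li and Wu (2026), who give upper bounds and a matching instance for one pass over $n$ i.i.d. bounded costs. Iterating their Hölder bound gives the exponent $(1-1/n)^n\to1/e$. This corresponds to identical chains at $r=1$, and we do not claim the constant at that point as new. What we add is an arbitrary number of pivots, including returns, among arbitrary chains, together with tightness for the defender's optimization.

**Reordering buffers and sorting.** Our deterministic problem is a continuous, extremal form of the reordering buffer problem (Räcke, Sohler, and Westermann 2002). For integer $r$, the number $U(r)-1$ is the limiting total length, in memory loads, of the first $r$ runs of replacement selection on random input (Gassner 1967). Our schedule for many chains imitates Moore's snowplow picture of that algorithm (Knuth 1998, Section 5.4.1). It handles worst-case input by independent random phases, similar to the independent arrival times used in prophet inequalities (Peng and Tang 2022).

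## 3 Security Games with Limited Pivots

There are $n\ge2$ chains, each a finite sequence of controls that must be compromised in order. An attempt on control $e$ after $c$ failures takes time $\ell(e)$ and succeeds with probability $p_e(c)$. After $q_e$ failures the attacker is locked out of the chain. A control is *monotone* if $p_e$ is non-increasing. The state of a chain is its exposed control together with that control's failure count.

The attack succeeds at the first time $t^\odot$ at which some chain is fully compromised, with $t^\odot=\infty$ if this never happens. For a discount rate $\lambda>0$, a policy $\pi$ earns $V_\ell^\pi=\mathbb E[\exp(-\lambda t^\odot)]$. The defender earns $1-V_\ell^\pi$.

**Remark 1.** Suppose that each attempt on $e$ independently raises an *alarm* with probability $1-\exp(-\lambda\ell(e))$, which ends the attack before the attempt completes. Then $1-V^\pi_\ell$ is the probability that the attack does not succeed. We use this standard interpretation freely.

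### 3.1 Attacker Policies

A *pivot* is an attempt on a different chain from the preceding attempt. A *$k$-pivot policy* makes at most $k$ pivots on every run. It is otherwise fully adaptive, and it may give up. Write
$$D^k(\ell)=1-\max_{\pi\text{ is }k\text{-pivot}}V_\ell^\pi,\qquad D^*(\ell)=1-\max_\pi V_\ell^\pi .$$
Clearly $D^*\le D^k$. The case $k=0$ is the best attacker who stays on one chain.

**Example 1 (Returning to a chain).** Let $a\ge2$. Chain 1 falls after time $1$ with probability $1-1/a$, and otherwise after total time $a^2$. Chain 2 falls after time $a$ with probability $1-1/a$, and otherwise after total time $a^3$. Probing chain 1, probing chain 2 and then finishing chain 1 takes expected time at most $3$. With only one pivot, an attacker who always finishes must probe chain 2 at the outset, finish chain 1 without probing chain 2, or commit to chain 2. Each choice takes expected time at least $a$.

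We need one known result.

**Theorem 2** (Gittins 1979; see Ling et al. 2026, Section 4.2). *For every $\ell$ there is a ranking of the non-locked states of all chains such that it is optimal always to attack the chain whose current state ranks first.*

Zero lengths are covered by continuity, because there are finitely many rankings.

### 3.2 Defender Policies

The defender chooses $\ell$ from the simplex $\mathcal L=\{\ell\ge0:\sum_e\ell(e)=1\}$. Her optimal payoff is $\mathrm{val}=\max_{\mathcal L}D^*$. Call $\hat\ell$ *$k$-optimal* if it maximizes $D^k$ over $\mathcal L$. For $0<v<1$, the *worst-case exploitability* is
$$\Gamma_{n,k}(v)=\sup\frac{\mathrm{val}}{D^*(\hat\ell)},$$
where the supremum is over all games with $n$ chains and $\mathrm{val}\ge v$, and all their $k$-optimal defenses.

## 4 Bounding the Exploitability

### 4.1 Loads, Schedules and the Main Theorem

A *load of length $T$* is a tuple $H=(H_1,\dots,H_n)$ of nonnegative, continuous, non-decreasing functions on $[0,T]$ with $\sum_iH_i(t)=t$. Think of work arriving at unit rate, of which $H_i$ belongs to chain $i$. The *uniform load* is $H_i(t)=t/n$.

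A *schedule with $J$ sessions* consists of labels $i_1,\dots,i_J\in[n]$ and times $0=t_0\le t_1\le\dots\le t_J=T$. Session $j$ serves all work of chain $i_j$ that arrives by $t_j$, while other work waits in a buffer. Let $\tau_i^j$ be the last $t_h$ with $h\le j$ and $i_h=i$, or $0$ if there is none. For $t\in[t_{j-1},t_j]$, the buffer holds
$$b_j(t)=\sum_{i\ne i_j}\big(H_i(t)-H_i(\tau_i^j)\big),\qquad\text{so that}\qquad b_j(t_j)=t_j-\sum_{i}H_i(\tau_i^j).\tag{1}$$
The *backlog* of the schedule is $\max_jb_j(t_j)$. Define
$$\alpha_{n,k}=\sup_{H\text{ of length }1}\ \ \min_{\text{schedules with }J\le k+1}\ \text{backlog},\qquad \gamma_{n,k}=\frac{\alpha_{n,k}}{1-\alpha_{n,k}}.$$
The minimum exists by compactness. Section 5 studies $\alpha_{n,k}$ independently of the game, and shows in particular that $0<\alpha_{n,k}<1$.

**Theorem 3.** *For all $n\ge2$, $k\ge0$ and $0<v<1$, we have $\Gamma_{n,k}(v)\le2(2/v)^{\gamma_{n,k}}$. For fixed $n$ and $k$,*
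$$\Gamma_{n,k}(v)=v^{-\gamma_{n,k}+o(1)}\qquad(v\to0).$$
*The lower bound holds for every $k$-optimal defense in suitable games with two monotone controls per chain.*

The next theorem lets $k$ grow.

**Theorem 4.** *For each $n\ge2$ there are $c_n,v_n>0$ such that, for all $k\ge0$ and $v\le v_n$,*
$$c_n\,v^{-n/(16(n+k))}\le\Gamma_{n,k}(v)\le2(2/v)^{(n-1)/(k+1)}.$$
*Hence, for fixed $n$, $\Gamma_{n,k(v)}(v)$ stays bounded as $v\to0$ if and only if $k(v)=\Omega(\log(1/v))$.*

### 4.2 From Schedules to Attacks

The upper bounds follow from a guarantee for the attacker.

**Theorem 5.** *In every game with $n$ chains and for every $\ell$,*
$$D^k(\ell)\le2\,D^*(\ell)^{1-\alpha_{n,k}}.$$

The Gittins policy runs a fixed sequence of stages, each on a single chain. We give each stage an amount of work proportional to the logarithm of the factor by which it lowers the probability that the attack is still going on. Saving pivots means postponing stages. A stage that overtakes postponed work is reached more often than before, by a factor exponential in the amount overtaken. A small backlog therefore limits the growth in the probability of an alarm.

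### 4.3 From Loads to Games

Conversely, every load can be built from monotone controls. Fix a load $H$ of length $1$ and a number $Q\ge3$. Set
$$q=\lceil2Q\ln Q\rceil,\qquad\lambda=1/q,$$
and assume that $Q$ is large enough that $3nq\le Q^2$. Every control locks after $q$ failures.

**First layer.** Take independent $Z_i\in[0,1]$ with $\Pr[Z_i\ge t]=Q^{-H_i(t)}$ for $t\in[0,1]$. The first control of chain $i$ has the hidden success probability $\theta_i=Q^{-Z_i}$. In the notation of the model,
$$p_i(c)=1-\frac{f_i(c+1)}{f_i(c)}\quad(c<q),\qquad f_i(c)=\mathbb E[(1-\theta_i)^c].$$
By Cauchy–Schwarz, $f_i$ is log-convex, so the control is monotone. For the uniform load, $\theta_i$ is the maximum of $1/Q$ and a $\mathrm{Beta}(1/n,1)$ variable. Apart from this floor, it is the beta-prior control of Ling et al. (2026).

A *script* is a sequence of first-layer attempts with at most $k$ pivots, in which each chain occurs at most $q$ times and some chain occurs exactly $q$ times. It is run until its first success or its end, ignoring alarms. Let $A$ be the number of attempts made.

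**Lemma 6.** *(i) If every schedule for $H$ with at most $k+1$ sessions has backlog at least $a$, then every script has $\mathbb EA\ge2^{-n-1}Q^a$. (ii) For the uniform load, every script has $\mathbb EA\ge2^{-n-1}Q^{n/(8(n+k))}\ln Q$.*

In contrast, an attacker who cycles through the chains needs at most $1+\ln Q$ rounds on average. The first layer is thus a decoy, strong only against attackers with few pivots.

**Second layer.** The second control of each chain has a constant success probability $\mu$, so pivoting does not improve the chance that an attempt on it succeeds. We make it somewhat weaker than the decoy appears to be.

**Lemma 7.** *Suppose that $R\ge6n$ and that every script has $\mathbb EA\ge R$. Set $\mu=6n/R$. Then every $k$-optimal defense $\hat\ell$ of the two-layer game satisfies*
$$D^*(\hat\ell)\le\lambda(2+\ln Q),\qquad\text{whereas}\qquad\mathrm{val}\ge\frac{\lambda R}{12n^2}.$$

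**Remark 8.** For fixed $n$ and $k$, both payoffs tend to zero as $Q\to\infty$, so the corresponding ratio of *attacker* utilities tends to one. The loss can nevertheless be stated without reference to how payoffs are normalized. For $C\ge1$, the inequality $1-e^{-Cz}\le C(1-e^{-z})$ gives $D^*(C\ell)\le CD^*(\ell)$. Hence, for any $a<\alpha_{n,k}$, there are games of the above form in which $\hat\ell$ must be scaled up by at least $q^{a-o(1)}$ to hold the attacker to the utility that the right unit-budget defense allows.

## 5 Evaluating the Exponent

For $s\ge0$, let $U(s)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $s$. Put $U(s)=0$ for $s<0$. On $[0,\infty)$ this classical function is continuous and increasing, with $U(0)=1$ and
$$U(s)=\sum_{j=0}^{\lfloor s\rfloor}\frac{(j-s)^j}{j!}e^{s-j}.$$
Conditioning on the first variable, and Wald's identity, give
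$$U(s)=1+\int_{s-1}^sU(z)\,dz,\qquad 2s<U(s)\le2s+2\qquad(s\ge0).\tag{2}$$

**Theorem 9.** *(i) For all $n\ge2$ and $k\ge0$,*
$$\frac{n-1}{2(n+k-1)}\le\alpha_{n,k}\le\frac{n-1}{n+k}.$$
*The upper bound is attained if $k=0$ or $n=2$. Thus $\gamma_{n,0}=n-1$ and $\gamma_{2,k}=1/(k+1)$.*

*(ii) As $n\to\infty$, we have $\alpha_{n,k}\,U\big((k+1)/n\big)\to1$ uniformly in $k$. In particular, if $k/n\to r\in(0,\infty)$, then $\gamma_{n,k}\to1/(U(r)-1)$.*

| Pivots per chain $r$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $U(r)$ | $\sqrt e$ | $e$ | $e^2-e$ | $e^3-2e^2+e/2$ |
| Limit of $\gamma_{n,k}$ | $1.541$ | $0.582$ | $0.272$ | $0.176$ |

Table 1: Exploitability exponents for many chains.

Part (ii) rests on two lemmas. The first bounds the backlog of the uniform load. The second shows that with many chains no load is substantially harder, so identical beta-prior controls, with the floor above, are asymptotically the worst decoy.

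**Lemma 10.** *For the uniform load of length $1$, every schedule with at most $k+1$ sessions has backlog at least*
$$\max\left\{\frac{n-1}{2(n+k-1)},\ \frac{1-4/n}{U((k+1)/n)}\right\}.$$

**Lemma 11.** *Let $r>0$ and $0<T<U(r)$. There is a constant $C(r,T)$ such that every load of length $T$ on $n$ chains has a schedule with backlog at most $1$ and at most $rn+\sqrt n+C(r,T)$ sessions.*

For Lemma 11 we place the chains at random on a circle and sweep it $r$ times, completing $s$ revolutions at a time proportional to $U(s)$. By (2), the expected content of the buffer is then constant during the sweep. The few chains that are too heavy for concentration receive extra sessions.

## 6 Conclusion

Planning against any fixed number of pivots can cost the defender a polynomial factor. The exponent is given exactly by a buffer problem, and for many chains by the uniform renewal function. We have not found a closed form for $\alpha_{n,k}$ at fixed $n\ge3$ and $k\ge1$, where Theorem 9(i) determines it within a factor of two. Our examples also need large lockout thresholds and a small discount rate. Sharp bounds for small thresholds, and for pivots inside series-parallel graphs, remain open.

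## Appendix A: Proof of Theorem 5

Write $\alpha=\alpha_{n,k}$. The case $D^*(\ell)=1$ is trivial, so it suffices to prove $D^k(\ell)\le2\eta^{1-\alpha}$ for every $\eta\in(0,1)$ with $\eta\ge D^*(\ell)$.

**Stages.** Take the ranking of Theorem 2, which has $N$ states. Let $\mathcal C_w$ consist of its first $w$ states, and let $\chi(w)$ be the chain of the $w$-th. To *advance chain $i$ to level $w$* means to attack it as long as its state lies in $\mathcal C_w$. Advancing to a level $w'\le w$ and then to $w$ is the same as advancing directly to $w$.

*Stage $w$* advances chain $\chi(w)$ from level $w-1$ to level $w$. The optimal policy runs stages $1,\dots,N$ in order. Indeed, by induction no chain's state lies in $\mathcal C_{w-1}$ after stage $w-1$. All chains other than $\chi(w)$ are then outside $\mathcal C_w$, so $\chi(w)$ has priority while it is inside.

Let $s_i(w)$ be the probability that advancing a fresh chain $i$ to level $w$ neither completes the chain nor raises an alarm. It is non-increasing in $w$, starts at $1$, and changes only when $\chi(w)=i$. Put $S(w)=\prod_is_i(w)$. Let $d(w)$ be the probability that chain $\chi(w)$, attacked on its own, reaches stage $w$ and raises an alarm in it. Since the chains are independent,
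$$\sum_{w=1}^Nd(w)\prod_{i\ne\chi(w)}s_i(w-1)+S(N)=D^*(\ell)\le\eta.\tag{3}$$

**The load.** Let $x_w=\log_\eta S(w)\in[0,\infty]$. This sequence is non-decreasing, with $x_0=0$ and, by (3), $x_N\ge1$. For $t\in[0,1]$ put $w(t)=\min\{w:x_w\ge t\}$. Assign each $t>0$ to chain $\chi(w(t))$, and let $H_i(t)$ be the measure of the points of $(0,t]$ assigned to $i$. This is a load of length $1$.

For $1\le w\le w(1)$, the interval $(x_{w-1},x_w]$ has length $\log_\eta\big(s_{\chi(w)}(w)/s_{\chi(w)}(w-1)\big)$. The set $(0,t]$ consists of these intervals for $w<w(t)$ and part of the one for $w(t)$. Telescoping within each chain gives
$$s_i(w(t))\le\eta^{H_i(t)}\le s_i(w(t)-1)\qquad(0<t\le1).\tag{4}$$
The first inequality also holds at $t=0$.

**The attack.** Take a schedule for $H$ with $J\le k+1$ sessions and backlog at most $\alpha$. In session $j$, advance chain $i_j$ to level $w(t_j)$. Give up after session $J$. This is a $k$-pivot policy, and it runs each stage at most once.

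Suppose that stage $w$ is run in session $j$. Then $\chi(w)=i_j$ and $1\le w\le w(t_j)$. By (4) and (1), the probability that the attack ends with an alarm in this stage is
$$
\begin{aligned}
d(w)\prod_{i\ne i_j}s_i(w(\tau_i^j))&\le d(w)\prod_{i\ne i_j}\eta^{H_i(\tau_i^j)}
=\eta^{-b_j(t_j)}\,d(w)\prod_{i\ne i_j}\eta^{H_i(t_j)}\\
&\le\eta^{-\alpha}\,d(w)\prod_{i\ne i_j}s_i(w-1).
\end{aligned}
$$
By (3), these probabilities sum to at most $\eta^{1-\alpha}$. The probability of giving up is
$$\prod_is_i(w(\tau_i^J))\le\eta^{1-b_J(1)}\le\eta^{1-\alpha}.$$
Adding the two bounds completes the proof. ∎

## Appendix B: The Hard Games

### B.1 Proof of Lemma 6

For $t\in[0,1]$ and an integer $0\le c\le Q^t/2$, Bernoulli's inequality gives
$$f_i(c)\ge\Pr[Z_i\ge t]\,(1-cQ^{-t})\ge\tfrac12Q^{-H_i(t)}.\tag{5}$$

Split the script into at most $k+1$ nonempty blocks, block $j$ being on chain $i_j$. Let $M_j$ be the total length of the first $j$ blocks, and put $t_j=\min\{1,\log_Q(2M_j)\}$. The script has at least $q$ entries, so there is a first index $J$ with $t_J=1$. The first $J$ labels and times form a schedule for $H$.

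Fix $j\le J$ and $t\in[t_{j-1},t_j]$, and consider the first $M=\lfloor Q^t/2\rfloor$ entries of the script. They lie in the first $j$ blocks, and at most $Q^t/2$ of them are on chain $i_j$. A chain $i\ne i_j$ either does not occur in these blocks, or occurs last in a block $h<j$ and has at most $M_h=Q^{\tau_i^j}/2$ entries.

By (5) and independence, all $M$ attempts fail with probability at least
$$2^{-n}Q^{-H_{i_j}(t)-\sum_{i\ne i_j}H_i(\tau_i^j)}=2^{-n}Q^{b_j(t)-t}.$$
Since $M<q$, another attempt then follows. Therefore
$$\Pr[A>Q^t/2]\ge2^{-n}Q^{b_j(t)-t}.\tag{6}$$
For (i), choose $j$ with $b_j(t_j)\ge a$, set $t=t_j$, and multiply (6) by $Q^t/2$.

For (ii), let $b(t)=b_j(t)$ on $(t_{j-1},t_j]$. Integrating (6) and applying Jensen's inequality,
$$\mathbb EA\ge\int_0^1\Pr[A>Q^t/2]\,\frac{Q^t\ln Q}{2}\,dt\ge2^{-n-1}\,Q^{\int_0^1b(t)\,dt}\,\ln Q.$$
For each chain, the times outside its sessions form intervals. Each begins at $0$ or at the end of one of that chain's sessions other than session $J$. Over all chains there are at most $n+k$ such intervals, of total length $n-1$. For the uniform load, an interval of length $g$ contributes $g^2/(2n)$ to $\int b$. By Cauchy–Schwarz,
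$$\int_0^1b(t)\,dt\ge\frac{(n-1)^2}{2n(n+k)}\ge\frac n{8(n+k)}.\qquad∎$$

### B.2 Proof of Lemma 7

A script that uses only one chain has $\mathbb EA\le Q$, because $\theta_i\ge1/Q$. Hence $R\le Q$ and $1/Q\le\mu\le1$. Every control therefore survives all $q$ attempts with probability at most $(1-1/Q)^q\le Q^{-2}$.

Write a defense as $(x,y)$, with $x,y\in\mathbb R_+^n$ the lengths of the two layers. Let $|x|=\sum_ix_i$ and $u=(1/n,\dots,1/n)$. Let $F^k(x)$ and $F^*(x)$ be the defender's payoffs when the second layer is deleted.

**Step 1: Removing the second layer.** We have
$$F^k(x)\le D^k(x,y)\le F^k(x)+\lambda|y|/\mu+Q^{-2},\tag{7}$$
and the same holds with $*$ in place of $k$. For the first inequality, stop any two-layer policy at its first success in the first layer. For the second, follow an optimal one-layer policy and, after its success, finish the same chain. This adds no pivot. It adds at most $1/\mu$ attempts in expectation, each with alarm probability at most $\lambda|y|$, and a lockout probability of at most $Q^{-2}$.

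**Step 2: The first layer is weak against unrestricted attackers.** Let $|x|\le1$, and attack the chains cyclically. Each round takes time at most $1$. Given the $Z_i$, it succeeds with probability at least $Q^{-Z}$, where $Z=\min_iZ_i$. Since $\Pr[Z\ge t]=Q^{-t}$ on $[0,1]$, the expected number of rounds is at most
$$\mathbb E[Q^Z]=1+\int_0^1Q^t\ln Q\cdot Q^{-t}\,dt=1+\ln Q.$$
Thus
$$F^*(x)\le\lambda(1+\ln Q)+Q^{-2}.\tag{8}$$

**Step 3: The first layer is strong against $k$ pivots.** Let $Y\ge0$ and $|x|+Y=1$. We claim that
$$F^k(x+Yu)\ge F^k(x)+2\lambda Y/\mu.\tag{9}$$
With one layer, any success ends the game, so a deterministic policy is a fixed sequence of attempts. Continuing its last block until lockout cannot hurt. Some script $\pi$ is therefore an optimal $k$-pivot response to $x+Yu$.

Let $\Omega$ be the event that this script has a successful attempt. Since $A\le nq$ and $\Pr[\Omega^c]\le Q^{-2}$, we have $\mathbb E[A\mathbf 1_\Omega]\ge R-1$. Changing the lengths from $x$ to $x+Yu$ lengthens a run by $YA/n$, and the longer run lasts at most $q=1/\lambda$. On $[0,1]$, the function $e^{-z}$ decreases at rate at least $1/e$. Hence
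$$F^k(x+Yu)-F^k(x)\ge V^\pi_x-V^\pi_{x+Yu}\ge\frac{\lambda Y(R-1)}{en}\ge\frac{\lambda YR}{3n},$$
where the last step uses $R\ge12$. This is (9).

**Step 4: A $k$-optimal defense buys the decoy.** Let $\hat\ell=(x,y)$ and $Y=|y|$. By (7), optimality and (9),
$$F^k(x)+\frac{\lambda Y}\mu+Q^{-2}\ge D^k(x,y)\ge D^k(x+Yu,0)\ge F^k(x)+\frac{2\lambda Y}\mu.$$
So $\lambda Y/\mu\le Q^{-2}$. Now (7), (8) and $3q\le Q^2$ give
$$D^*(\hat\ell)\le\lambda(1+\ln Q)+3Q^{-2}\le\lambda(2+\ln Q).$$

**Step 5: A better defense.** Consider $(0,u)$ and let $\beta=e^{-\lambda/n}$. Whatever the history, a second-layer attempt raises an alarm with probability $1-\beta$ and wins with probability $\beta\mu$. The attacker wins only through such an attempt, so he wins with probability at most $\beta\mu/(1-\beta+\beta\mu)$. Using $1/\beta-1\ge\lambda/n$ and $\lambda\le\mu$,
$$\mathrm{val}\ge\frac{1-\beta}{1-\beta+\beta\mu}\ge\frac{\lambda/n}{\lambda/n+\mu}\ge\frac\lambda{2n\mu}=\frac{\lambda R}{12n^2}.\qquad∎$$

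### B.3 Proofs of Theorems 3 and 4

**Upper bounds.** For a $k$-optimal $\hat\ell$, Theorem 5 gives
$$\mathrm{val}\le\max_{\mathcal L}D^k=D^k(\hat\ell)\le2D^*(\hat\ell)^{1-\alpha_{n,k}}.$$
Rearranging, $\mathrm{val}/D^*(\hat\ell)\le2(2/\mathrm{val})^{\gamma_{n,k}}\le2(2/v)^{\gamma_{n,k}}$. By Theorem 9(i), $\gamma_{n,k}\le(n-1)/(k+1)$.

**Lower bound in Theorem 3.** Fix $0<a<\alpha_{n,k}$ and a load satisfying the hypothesis of Lemma 6(i). Fix $0<z<1/(1-a)$, and set $Q=v^{-z}$ and $R=2^{-n-1}Q^a$. For small $v$, Lemma 7 applies and yields
$$\mathrm{val}\ge v^{z(1-a)+o(1)}\ge v,\qquad \frac{\mathrm{val}}{D^*(\hat\ell)}\ge\frac R{12n^2(2+\ln Q)}=v^{-za+o(1)}.$$
Let $z\uparrow1/(1-a)$ and then $a\uparrow\alpha_{n,k}$.

**Lower bound in Theorem 4.** Use the uniform load, with $Q=v^{-1/2}$ and $R=2^{-n-1}Q^{n/(8(n+k))}\ln Q$. For $v$ below a threshold depending only on $n$, we have $Q\ge3$, $3nq\le Q^2$ and $R\ge6n$. Lemmas 6(ii) and 7 give $\mathrm{val}\ge1/(2nq)\ge v$ and
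$$\frac{\mathrm{val}}{D^*(\hat\ell)}\ge\frac{2^{-n-1}}{36n^2}\,v^{-n/(16(n+k))}.\qquad∎$$

## Appendix C: The Buffer Problem

### C.1 Proof of Lemma 10

Let the schedule have $J\le k+1$ sessions and backlog $b$, and put $t_j=0$ for $j\le0$. Distinct chains have distinct last sessions, so (1) gives
$$b\ge t_j-\frac1n\sum_{d=0}^{n-1}t_{j-d}\qquad(1\le j\le J).\tag{10}$$
Suppose that $(y_j)_{j\ge2-n}$ is nonnegative and non-decreasing, and that for some $c>0$,
$$y_j-\frac1n\sum_{d=0}^{n-1}y_{j-d}\ge c\qquad(j\ge1).$$
Let $\kappa=\max_{1\le j\le J}t_j/y_j$, which is at least $1/y_{k+1}$. Applying (10) at a maximizing index gives $b\ge\kappa c\ge c/y_{k+1}$.

The choice $y_j=j+n-2$ has $c=(n-1)/2$ and gives the first bound. For the second we may assume $n>4$. Take $y_j=U(j/n)$ and write $s=j/n$. Monotonicity of $U$ and (2) give
$$\frac1n\sum_{d=0}^{n-1}U\Big(s-\frac dn\Big)\le\int_{s-1}^sU(z)\,dz+\frac{U(s)-U(s-1)}n\le U(s)-1+\frac4n.$$
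So $c=1-4/n$ works. ∎

### C.2 Proof of Lemma 11

Put $\rho=T/U(r)<1$ and $\varepsilon=(1-\rho)/2$. The *grid* consists of the $G=\lceil T/\varepsilon\rceil$ multiples of $\varepsilon$ in $[0,T)$. Let $\delta=\varepsilon^2/(2GT)$. Call chain $i$ *heavy* if $H_i(T)>\delta$, and *light* otherwise. At most $T/\delta$ chains are heavy.

Draw independent uniform phases $\phi_i\in[0,1)$. Give chain $i$ a *regular service* at time $\rho U(s)$ for each $s\in(\phi_i+\mathbb Z)\cap[0,r]$. For a grid point $g$, let $X_i(g)=H_i(g)-H_i(\tau)$, where $\tau$ is the last regular service of $i$ at or before $g$, or $0$ if there is none.

We claim that $\mathbb E\sum_iX_i(g)\le\rho$. If $g<\rho$, this is immediate. Otherwise $g=\rho U(s)$ for some $s\in[0,r)$. The last point of $\phi_i+\mathbb Z$ not exceeding $s$ is uniform on $(s-1,s]$. It is negative exactly when there has been no service, in which case $U$ vanishes at it. Hence, by (2),
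$$\mathbb E\sum_iX_i(g)=g-\int_{s-1}^s\sum_iH_i(\rho U(z))\,dz=\rho\Big(U(s)-\int_{s-1}^sU(z)\,dz\Big)=\rho.$$

For fixed $g$, the $X_i(g)$ are independent and lie in $[0,H_i(T)]$. Their sum over light chains thus has mean at most $\rho$ and variance at most $\delta T$. By Chebyshev's inequality and a union bound, it exceeds $\rho+\varepsilon$ at some grid point with probability at most $G\delta T/\varepsilon^2=1/2$.

Each chain has $\lfloor r\rfloor$ or $\lceil r\rceil$ regular services almost surely, with mean $r$. The total has variance at most $n/4$, so it exceeds $rn+\sqrt n$ with probability at most $1/4$. Fix phases for which neither bad event occurs.

In addition, serve every heavy chain at every grid point. List all services in order of time, regard each as a session ending at that time, and append one session ending at $T$. This gives at most $rn+\sqrt n+GT/\delta+1$ sessions.

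Consider a session ending at $t\in(g,g+\varepsilon]$, with $g$ in the grid. All services up to time $g$ precede it, so its backlog is at most
$$\sum_{i\text{ light}}X_i(g)+(t-g)\le\rho+2\varepsilon=1.$$
Sessions ending at time $0$ have no backlog. ∎

### C.3 Proof of Theorem 9

**Part (i).** The lower bound is in Lemma 10. For the upper bound, fix a load of length $1$ and let $h=1/(n+k)$. We build a schedule greedily, writing $P_j=\sum_iH_i(\tau_i^j)$ for the work served so far, with $P_0=0$.

Set $t_j=\min\{1,P_{j-1}+nh\}$, let $i_j$ be the chain with the most unserved work at time $t_j$, and stop once $t_j=1$. The unserved work totals $t_j-P_{j-1}\le nh$, and the session serves at least a $1/n$ fraction of it. So $b_j(t_j)\le(n-1)h$. Moreover, $P_j\ge P_{j-1}+h$ whenever $t_j<1$, so the process stops by session $k+1$.

For $k=0$, the uniform load has backlog $1-1/n$, which gives equality.

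For $n=2$, cut $[0,1]$ into $k+2$ equal intervals and assign them alternately to the two chains. Suppose that a schedule has backlog below $1/(k+2)$. We claim that each open interval $(x,x')$ assigned to chain $i$ meets $[t_{j-1},t_j]$ for some session $j$ with label $i$. If not, the first session $j$ with $t_j\ge x'$ has $i_j\ne i$ and $\tau_i^j\le x$, so $b_j(t_j)\ge x'-x=1/(k+2)$, a contradiction.

Sessions chosen in this way for consecutive intervals have non-decreasing indices and different labels. The schedule therefore has at least $k+2$ sessions, and so $\alpha_{2,k}\ge1/(k+2)$.

**Part (ii).** Lemma 10 gives $\alpha_{n,k}U((k+1)/n)\ge1-4/n$. By passing to subsequences, it remains to show that the upper limit of this product is at most $1$ whenever $n\to\infty$ and $(k+1)/n\to r\in[0,\infty]$. By rescaling, if all loads of length $T$ admit backlog $1$ with at most $k+1$ sessions, then $\alpha_{n,k}\le1/T$.

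If $r=0$, use $\alpha_{n,k}\le1$ and $U((k+1)/n)\to1$.

If $0<r<\infty$, take $0<r'<r$ and $0<T<U(r')$. Lemma 11 gives $\alpha_{n,k}\le1/T$ for large $n$. Let $T\uparrow U(r')$ and $r'\uparrow r$.

If $r=\infty$, fix an integer $r_0\ge1$. Since $2r_0<U(r_0)$, for large $n$ Lemma 11 handles any load of length $2r_0$ with at most $(r_0+1)n$ sessions. Another $n$ sessions of length zero empty the buffer. Repeating this on consecutive stretches of a longer load shows that
$$\frac1{\alpha_{n,k}}\ge2r_0\left\lfloor\frac{k+1}{(r_0+2)n}\right\rfloor.$$
Together with $U(s)\le2s+2$, this bounds the upper limit by $(r_0+2)/r_0$. Let $r_0\to\infty$. ∎
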